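\documentclass[12pt]{article}
\usepackage{amssymb}
\usepackage{amsmath}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\RP}{\mathbb{RP}}
\DeclareMathOperator{\cork}{corank}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\erfc}{erfc}
\DeclareMathOperator{\Cov}{Cov}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{prop}{Proposition}
\begin{document}
\title{Linear families of real Ginibre matrices and the square root law for the topology of determinantal varieties.}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A pencil of two independent $N\times N$ real Ginibre matrices is singular at about $\sqrt{\pi N/2}$ real points. We extend this law to any fixed number $d$ of parameters. For independent real Ginibre matrices $A_0,\ldots,A_d$, each of the Betti numbers $b_0,\ldots,b_{d-1}$ of the hypersurface $\det(x_0A_0+\cdots+x_dA_d)=0$ in $\RP^d$, divided by $N^{d/2}$, converges in $L^1$ to a positive constant. The corresponding statement holds for the loci of any fixed corank of $N\times(N+a)$ Gaussian matrices, when $a$ is fixed and the codimension is at most $d$. The proof constructs the local limit of these varieties and shows that the limits at two distinct points are independent. The limiting hypersurface is stationary and isotropic, and it meets each line in the bulk Pfaffian point process of real Ginibre eigenvalues.
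\end{abstract}

\section{Introduction and main results}
\subsection{Real eigenvalues and determinantal varieties.}\label{intro}
A real Ginibre matrix is a square matrix with independent standard Gaussian entries. Edelman, Kostlan and Shub \cite{EKS} proved that, for two independent such matrices of size $N$, the mean number of points of the real projective line at which $x_0A_0+x_1A_1$ is singular is
\begin{equation}\label{eks}
\mathcal E_N=\sqrt{\pi}\,\frac{\Gamma((N+1)/2)}{\Gamma(N/2)}\sim\sqrt{\pi N/2}.
\end{equation}
The local statistics of these points are well understood. They agree with those of the real eigenvalues of a single Ginibre matrix \cite{FM}, and are given by the Pfaffian point process of Forrester, Nagao \cite{FN} and Borodin, Sinclair \cite{BS}. The same process describes annihilating Brownian motions at a fixed time \cite{TZ11}. Tribe and Zaboronski \cite{TZ14}, \cite{TZ23} derive it by treating the sign of the determinant as a spin, whose domain walls are the real eigenvalues.

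This spin is still defined when the matrix depends on several parameters. Its domain walls are then hypersurfaces, and the count of real eigenvalues turns into a question about their topology. Fix integers $a\geq0$, $r\geq1$ and $d\geq r(r+a)$. Let $A_0,\ldots,A_d$ be independent $N\times(N+a)$ matrices with independent standard Gaussian entries, and set
\begin{equation}\label{ZN}
M(x)=\sum_{\alpha=0}^dx_\alpha A_\alpha,\qquad Z_N=\{[x]\in\RP^d:\ \cork M(x)\geq r\}.
\end{equation}
Here the corank is the number of rows minus the rank. The variety $Z_N$ has codimension $r(r+a)$. The main example is $a=0$, $r=1$, which we call the \emph{hypersurface case}: then $Z_N=\{\det M(x)=0\}$. For $d=2$ this is a plane curve of degree $N$, and one would like to know how many ovals it has.

For zero sets of Gaussian functions, such questions have a developed theory. Nazarov and Sodin \cite{NS09}, \cite{NS16} proved a law of large numbers for the number of components. Sarnak and Wigman \cite{SW} sorted the components by topological type, and Wigman \cite{W} studied their Betti numbers. Gayet and Welschinger \cite{GW14}, \cite{GW16} showed that the mean Betti numbers of a Kostlan hypersurface of degree $N$ are of order $N^{d/2}$, the square root of the deterministic bound $O(N^d)$.

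These results do not cover (\ref{ZN}). The determinant is a polynomial of degree $N$ in the Gaussian variables, so its covariance neither identifies a local limit nor implies independence of distant regions. Moreover, for $d\geq4$ the hypersurface has singular points which survive small perturbations of the matrices. The mean volume of $Z_N$ is known through the volumes of the rank varieties \cite{EKS}, \cite{Bel}; see \cite{LL} for symmetric matrices and for applications to intersections of quadrics. We know of no earlier asymptotic result for the number of components of $Z_N$ when its dimension is positive.

The aim of this paper is to prove that every Betti number of $Z_N$, up to its dimension, is asymptotic to a positive deterministic multiple of $N^{d/2}$. In subsection \ref{tools} we introduce local coordinates and the spin field in $d$ dimensions. The results are stated and discussed in subsection \ref{mains}, and section \ref{proofs} contains the proofs.

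\subsection{Local coordinates and the spin field.}\label{tools}
We regard $O\in O(d+1)$ as a frame based at the point of $\RP^d$ given by its first column. The picture of $Z_N$ in this frame, magnified $\sqrt N$ times, is
\[
Z_{N,O}=\{h\in\R^d:\ [O(1,h/\sqrt N)]\in Z_N\}.
\]
Its law does not depend on $O$, so let us take $O=I$. Write $A_0=\sum_is_iu_iv_i^T$, with singular values $s_1<\cdots<s_N$, and let $v_{1-a},\ldots,v_0$ be an orthonormal basis of $\ker A_0$. From now on row indices start at $1$ and column indices start at $1-a$. In the bases $(u_i)$, $(v_j)$ the matrix $\sqrt N\,M(1,h/\sqrt N)$ equals
\begin{equation}\label{local}
S^N+G(h),\qquad S^N_{ij}=\sigma_i^N\delta_{ij},\qquad G_{ij}(h)=\sum_{\alpha=1}^dh_\alpha g^\alpha_{ij},
\end{equation}
where $\sigma^N_i=\sqrt Ns_i$ and $g_{ij}^\alpha=u_i^TA_\alpha v_j$. The $g^\alpha_{ij}$ are independent standard Gaussian variables, independent of $A_0$.

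We use the hard edge limit theorem of Ram\'\i rez and Rider \cite{RR}: there is a random sequence $0<\sigma_1\leq\sigma_2\leq\cdots$ such that $(\sigma^N_1,\ldots,\sigma^N_m)$ converges in law to $(\sigma_1,\ldots,\sigma_m)$ for each $m$. Put $\tau_i=1/\sigma_i$ and $\tau_i^N=1/\sigma_i^N$, with $\tau_i^N=0$ for $i>N$.

Extend $g$ to an infinite array of independent standard Gaussian variables, independent of $\sigma$. For a real sequence $t$, the expansion of $\det(I+\mathrm{Diag}(t)G(h))$ in principal minors reads
\begin{equation}\label{Dt}
D_t(h)=\sum_{I}t_I\det G_{I,I}(h),\qquad t_I=\prod_{i\in I}t_i,
\end{equation}
where $I$ runs over the finite sets of positive integers. If $a=0$, then $\det M(1,h/\sqrt N)/\det A_0=D_{\tau^N}(h)$. We therefore define the limiting determinant and the spin field by
\[
\zeta(h)=D_\tau(h),\qquad \mathsf s_h=\sgn\zeta(h),\quad h\in\R^d.
\]

Throughout, $C$ is a constant which does not depend on $N$ and may vary between formulae. Betti numbers $b_i$ are taken over an arbitrary fixed field, and $b_*=\sum_ib_i$. A \emph{polytope} is a compact convex polytope in $\R^d$, of any dimension, with at most $4d$ facets. The volume of $\RP^d$ is $V_d=\pi^{(d+1)/2}/\Gamma((d+1)/2)$.

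\subsection{Results}\label{mains}
The first statement justifies the definition of $\zeta$.
\begin{lemma}\label{lm1}
(i) The sequence $\tau$ lies in $\ell^2$ almost surely, and $\tau^N\to\tau$ in law in $\ell^2$.

(ii) For $t\in\ell^2$ the series (\ref{Dt}) converges in each of the norms $(\E\sup_{|h|\leq R}|\cdot|^2)^{1/2}$, where $h\in\C^d$, and so defines a random entire function. The map $t\mapsto D_t$ is continuous from $\ell^2$ to these norms.
\end{lemma}
For complex pencils with one parameter, a limiting determinant field based on the hard edge was obtained by Vianna \cite{V}. We need the real field in several variables, together with its loci of higher corank. Convergence of closed sets refers to the Fell topology.
\begin{thm}\label{thm1} (The local limit.) Fix $a,r,d$ as above. There is a random closed set $Z\subset\R^d$, whose law is invariant under Euclidean motions, with the following properties.

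(i) If $O,O'$ are frames based at distinct points of $\RP^d$, then $(Z_{N,O},Z_{N,O'})$ converges in law to a pair of independent copies of $Z$.

(ii) In the hypersurface case $Z=\{h\in\R^d:\zeta(h)=0\}$. The intersection of $Z$ with any fixed line has the law of the bulk limit of the real eigenvalues of the real Ginibre ensemble.
\end{thm}
Thus the Pfaffian point process is a line section of an isotropic random hypersurface. In particular the spin correlations of \cite{TZ23}, where the entries have variance $1/2$, give
\[
\E[\mathsf s_h\mathsf s_{h'}]=\erfc\big(|h-h'|/\sqrt2\big),\qquad h,h'\in\R^d.
\]

The independence in (i) cannot be read off from (\ref{local}), since the matrix $M(x')$ is a linear combination of $M(x)$ and of its derivatives at $x$. We use Hermite expansions instead. Apart from its mean, a local statistic has diverging degree in $A_0$, that is, it is noise sensitive in the sense of \cite{BKS}. Its degree in $A_1,\ldots,A_d$ stays bounded. A function with both properties is almost orthogonal to its image under a rotation of the frame.

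Passing from local to global topology requires an a priori bound, which must also account for the singular points.
\begin{prop}\label{prop1}
For all large $N$ and all polytopes $P\subset[-\sqrt N,\sqrt N]^d$,
\begin{equation}\label{apriori}
\E\,b_*(Z_{N,I}\cap P)\leq C\,(1+\mathrm{diam}\,P)^{\dim P},
\end{equation}
where $C$ depends only on $a,r,d$. The variables $b_*(Z_{N,I}\cap P)$ are uniformly integrable as $N$ varies and $P$ ranges over such polytopes of bounded diameter. The bound (\ref{apriori}) also holds for $Z$ and any polytope.
\end{prop}

We can now state the main result. For a compact connected space $\Gamma$, let $n_\Gamma(X)$ be the number of components of $X$ homeomorphic to $\Gamma$.
\begin{thm}\label{thm2} (The square root law.) Fix $a\geq0$, $r\geq1$ and $d\geq r(r+a)$, and let $Z_N$ be the Gaussian determinantal variety (\ref{ZN}). The limits
\[
\beta_i=\lim_{R\to\infty}\frac{\E\,b_i(Z\cap[0,R]^d)}{R^d},\qquad
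\beta_\Gamma=\lim_{R\to\infty}\frac{\E\,n_\Gamma(Z\cap[0,R]^d)}{R^d}
\]
exist and are finite, and as $N\to\infty$
\begin{equation}\label{lln}
\frac{b_i(Z_N)}{N^{d/2}}\to V_d\,\beta_i,\qquad\frac{n_\Gamma(Z_N)}{N^{d/2}}\to V_d\,\beta_\Gamma\qquad\mbox{in }L^1.
\end{equation}
One has $\beta_i>0$ for all $0\leq i\leq d-r(r+a)$. One has $\beta_\Gamma>0$ whenever $\Gamma$ is a closed connected smooth submanifold of $\R^d$ of codimension $r(r+a)$ with trivial normal bundle. Finally, the sum of $\beta_\Gamma$ over all homeomorphism types is $\beta_0$.
\end{thm}
\begin{remark}
The limit (\ref{lln}) concerns the whole variety, including the homology carried by large components. In the hypersurface case, every closed connected smooth hypersurface of $\R^d$ is homeomorphic to a positive proportion of the components.
\end{remark}
Our last result gives some explicit information on the constants.
\begin{prop}\label{prop2}
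(i) If $d=r(r+a)$, so that $Z_N$ is finite, then
\[
V_d\,\beta_0=2^{-d/2}\prod_{j=1}^r\frac{\Gamma(j/2)}{\Gamma((r+a+j)/2)}.
\]

(ii) In the hypersurface case with $d=2$, the number of ovals divided by $N$ tends in $L^1$ to a constant in $(0,2/\pi]$.

(iii) In the hypersurface case with $d=3$, the mean Euler characteristic of $Z_N$ is $(2-N)\mathcal E_N$. Hence $V_3(\beta_1-2\beta_0)=\sqrt{\pi/2}$ for coefficients in $\mathbb Z_2$.
\end{prop}
\begin{remark}
We have no closed formula for the individual $\beta_i$ in positive dimension, and no rate of convergence. The proofs rely on the entries being Gaussian.
\end{remark}
Section \ref{ss1} proves Lemma \ref{lm1} and Section \ref{ss2} proves Theorem \ref{thm1}. Proposition \ref{prop1}, Theorem \ref{thm2} and Proposition \ref{prop2} are established in Sections \ref{ss3}, \ref{ss4} and \ref{ss5}.

\section{Proofs.}\label{proofs}
\subsection{Lemma \ref{lm1}}\label{ss1}
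We begin with two Wishart estimates, which will be used again in Section \ref{ss3}. Let $X$ be an $n\times(n+w)$ standard Gaussian matrix with $n\leq N$. Let $t_1^2\geq t_2^2\geq\cdots$ be the eigenvalues of $(NXX^T)^{-1}$. A principal $k\times k$ minor of $(XX^T)^{-1}$ is distributed as the product of independent variables $\chi^{-2}_{w+1}\cdots\chi^{-2}_{w+k}$, see \cite[Section 3.2]{Mu}. The elementary symmetric function $e_k(t^2)$ is $N^{-k}$ times a sum of at most $N^k$ such minors. By interlacing, $\sum_{i>m}t_i^2\leq\Tr(NX'X'^T)^{-1}$, where $X'$ is $X$ with $m$ rows deleted. Minkowski's inequality now gives, for $q\geq1$,
\begin{equation}\label{wish}
\|e_k(t^2)\|_q\leq\prod_{j=1}^k\|\chi_{w+j}^{-2}\|_q,\qquad
\Big\|\sum_{i>m}t_i^2\Big\|_q\leq\|\chi_{w+m+1}^{-2}\|_q.
\end{equation}
Recall that $\|\chi_l^{-2}\|_q<\infty$ for $q<l/2$, and $\E\chi_l^{-2}=1/(l-2)$.

For $n=N$, $w=a$ and $m\geq2$ we obtain $\E\sum_{i>m}(\tau^N_i)^2\leq1/(m-1)$. Together with the convergence of finitely many coordinates, this proves (i).

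For $h\in\C^d$ the entries of $G(h)$ are independent and centred, with $\E|G_{ij}(h)|^2=|h|^2$. Distinct multilinear monomials in them are orthogonal. Hence the minors in (\ref{Dt}) are orthogonal, and $\E|\det G_{I,I}(h)|^2=|I|!\,|h|^{2|I|}$. The supremum of a holomorphic function on a ball is controlled by its $L^2$ norm on a larger ball. So (ii) follows once we know that $t\mapsto(t_I)_I$ is continuous from $\ell^2$ to the weighted $\ell^2$ space with weights $|I|!R^{2|I|}$, for each $R$. The squared norm is
\begin{equation}\label{norm}
\sum_I|I|!\,R^{2|I|}t_I^2=\int_0^\infty e^{-u}\prod_i(1+uR^2t_i^2)\,du.
\end{equation}
Each point of $\ell^2$ has a bounded neighbourhood on which $R^2\sum_{i>m}t_i^2\leq1/2$ for some $m$. There the integrand is at most $(1+Cu)^me^{-u/2}$, so (\ref{norm}) is finite and continuous. In a weighted $\ell^2$ space, convergence of the coordinates and of the norm implies convergence. Lemma \ref{lm1} is proved.

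\subsection{Theorem \ref{thm1}}\label{ss2}
\subsubsection{Construction of the limit}\label{sss1}
By Skorokhod's theorem we may assume that $\tau^N\to\tau$ in $\ell^2$ almost surely, and use a single independent array $g$ for all $N$. Let $Z^N$ be the set of $h\in\R^d$ where the $N\times(N+a)$ matrix (\ref{local}) has corank at least $r$. It has the law of $Z_{N,O}$.

For $m\geq r$ define a function $\Delta_m$ and an $m\times(m+a)$ matrix $H_m$ by
\begin{align}
\Delta_m(h)&=\sum_{I\subset(m,\infty)}\tau_I\det G_{I,I}(h),\nonumber\\
H_m(h)_{ij}&=\sigma_i\delta_{ij}+\frac{1}{\Delta_m(h)}\sum_{I\subset(m,\infty)}\tau_I\det G_{\{i\}\cup I,\{j\}\cup I}(h).\label{Hm}
\end{align}
The last sum is the difference of two series (\ref{Dt}) for a relabelled array, with $t=(1,\tau_{m+1},\ldots)$ and $t=(0,\tau_{m+1},\ldots)$. So Lemma \ref{lm1} applies to it. Define $\Delta_m^N$ and $H^N_m$ in the same way from $\sigma^N$. Where $\Delta^N_m\neq0$, the matrix $H_m^N$ is the Schur complement in (\ref{local}) of the block with indices above $m$. It therefore has the same corank as (\ref{local}).

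By Lemma \ref{lm1}, every subsequence has a further subsequence along which, almost surely and for all $m$, both sums in (\ref{Hm}) converge locally uniformly on $\C^d$. Then $H^N_m\to H_m$, with all derivatives, locally uniformly on $\{\Delta_m\neq0\}$. We work along such subsequences, so our conclusions hold in probability. The lemma also gives $\Delta_m\to1$ in probability, locally uniformly, as $m\to\infty$. Hence almost surely every ball is contained in $\{\Delta_m\neq0\}$ for some $m$.

Let $m<m'$ and $\Delta_m(h)\Delta_{m'}(h)\neq0$. The block of $H_{m'}(h)$ with indices in $(m,m']$ has determinant $\sigma_{m+1}\cdots\sigma_{m'}\Delta_m(h)/\Delta_{m'}(h)$, and its Schur complement is $H_m(h)$. Indeed, both identities hold for finite $N$ and pass to the limit. So the definition
\[
Z=\{h\in\R^d:\ \cork H_m(h)\geq r\}
\]
does not depend on the choice of $m$ with $\Delta_m(h)\neq0$. If $a=0$, we have in the same way $\zeta=\tau_1\cdots\tau_m\Delta_m\det H_m$. Thus $Z=\{\zeta=0\}$ in the hypersurface case.

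Let $S_m$ and $G_m$ be the corners $i,j\leq m$ of $(\sigma_i\delta_{ij})$ and of $G$. Expanding the minors in (\ref{Hm}), we find
\begin{equation}\label{split}
H_m(h)=S_m+G_m(h)+K_m(h),\qquad K_m(h)=O(|h|^2)\mbox{ as }h\to0,
\end{equation}
where $K_m$ and $\Delta_m$ do not involve the coefficients of $G_m$.

Write $\Sigma_\rho$ for the manifold of matrices of corank exactly $\rho$, the size being clear from the context. These manifolds form a Whitney stratification. For $h\neq0$, the matrix $H_m(h)$ depends submersively on the coefficients of $G_m$, while $H_m(0)$ has full rank. The parametric transversality theorem gives the following: for any fixed affine subspace of $\R^d$, the restriction of $H_m$ to it is almost surely transverse to every $\Sigma_\rho$.

It follows that $Z^N\to Z$. Limits of points of $Z^N$ lie in $Z$ because the corank is upper semicontinuous, and transversality makes every point of $Z$ such a limit. We also obtain the following stability property.

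\medskip\noindent
(S) \emph{Let $P$ be a polytope, $\psi$ an invertible affine map, and $\psi_N$ smooth maps converging to $\psi$ in $C^1$ near $P$. With probability tending to one, $P\cap\psi_N^{-1}(Z^N)$ is homeomorphic to $P\cap\psi^{-1}(Z)$.}
\medskip

To see this, choose $m$ with $\Delta_m\neq0$ on $\psi(P)$. The map $H_m\circ\psi$ is transverse to the stratification on the affine span of each face of $P$. On compact sets, transversality to a closed Whitney stratification is a $C^1$-open condition \cite{Tr}. So for large $N$ it holds, on each face, for all maps on the segment from $H_m\circ\psi$ to $H^N_m\circ\psi_N$. Thom's first isotopy lemma \cite[Part I, Chapter 1]{GM} gives the homeomorphism.

The law of $Z$ is invariant under $O(d)$ because that of $G$ is. Given $h_0\in\R^d$, let $O_N$ be the plane rotation taking $(1,0)$ to the direction of $(1,h_0/\sqrt N)$. On any compact set, $Z_{N,O_N}=\psi_N^{-1}(Z_{N,I})$ for projective maps $\psi_N(h)\to h+h_0$. Since $Z_{N,O_N}$ and $Z_{N,I}$ have the same law, so do $Z-h_0$ and $Z$.

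\subsubsection{Independence}\label{sss2}
Call a uniformly bounded sequence of functionals $\Phi_N$ \emph{local} if $\Phi_N(Z^N)$ converges in probability, in the above coupling, to a function of $(\sigma,g)$. A bounded continuous function of a closed set is an example. So part (i) of the theorem follows from the next statement.

\medskip\noindent
(I) \emph{Let $\Phi_N,\Phi'_N$ be local. Let $O_N,O'_N$ be frames whose first columns satisfy $|\langle x_N,x_N'\rangle|\leq\theta<1$. Then $\Cov\big(\Phi_N(Z_{N,O_N}),\Phi'_N(Z_{N,O'_N})\big)\to0$.}
\medskip

The limit of $\Phi_N(Z^N)$ can be approximated in $L^2$ by a smooth compactly supported function $f$ of $\sigma_1,\ldots,\sigma_m$ and $(g^\alpha_{ij})_{i,j\leq m}$. By the choice of $m$ and $f$ we can therefore make $\limsup_N\|\Phi_N(Z_{N,I})-F\|_2$ arbitrarily small, where
\[
F=f\big(\sigma_1^N,\ldots,\sigma_m^N,(u_i^TA_\alpha v_j)_{\alpha\geq1,\ i,j\leq m}\big).
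\]
The singular vectors are determined up to the changes $(u_i,v_i)\to(-u_i,-v_i)$ and the choice of a basis of $\ker A_0$. These changes preserve $Z^N$ and the law of $g$, so averaging $f$ over them does not increase the error. After this averaging, $F$ is a function of $(A_0,\ldots,A_d)$, invariant under
\begin{equation}\label{inv}
A_\alpha\mapsto UA_\alpha V^T,\quad0\leq\alpha\leq d,\qquad(U,V)\in O(N)\times O(N+a).
\end{equation}
Define $F'$ similarly. Write $F'\circ O$ for $F'$ evaluated at the matrices $\sum_\alpha O_{\alpha\beta}A_\alpha$, $0\leq\beta\leq d$. It suffices to show that $\Cov(F,F'\circ O)\to0$ uniformly over $|O_{00}|\leq\theta$.

Let $F_{k,j}$ be the component of $F$ of Hermite degree $k$ in $A_0$ and total Hermite degree $j$ in $A_1,\ldots,A_d$. Denote the gradient in $A_\alpha$ by $\nabla_\alpha$. For $\alpha\geq1$, the matrix $\nabla_\alpha F$ is a combination of the $u_iv_l^T$, $i,l\leq m$, with bounded coefficients. Therefore
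\begin{equation}\label{high}
\sum_{k,j}j\,\|F_{k,j}\|_2^2=\E\sum_{\alpha\geq1}|\nabla_\alpha F|^2\leq C.
\end{equation}

We claim that
\begin{equation}\label{low}
\|F_{k,j}\|_2\to0\quad\mbox{for each fixed }(k,j)\neq(0,0).
\end{equation}
The polynomial $\phi=F_{k,j}$ is invariant under (\ref{inv}), and $\|\phi\|_2\leq C$. Put $y_i=s_i^2/N$ and fix $k+1$ disjoint closed intervals of positive length in $(1,3)$. Let $\Omega_N$ be the event that $y_m\leq1$ and that each interval contains at least $\epsilon N$ of the $y_i$. For small $\epsilon$, the Marchenko--Pastur law and Gaussian concentration give $\Prob(\Omega_N^c)=O(N^{-2})$. On $\Omega_N$, every polynomial $q$ of degree at most $k$ satisfies
\begin{equation}\label{lagr}
\max_{i\leq m}|q(y_i)|\leq\frac CN\sum_{i:\,y_i\geq1}|q(y_i)|.
\end{equation}
This follows by Lagrange interpolation, choosing in each interval the $y_i$ at which $|q|$ is smallest.

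Suppose that $j\geq1$, and consider the positive semidefinite matrix
\[
\Psi(A_0)=\E\Big[\sum_{\alpha\geq1}\nabla_\alpha\phi\,(\nabla_\alpha\phi)^T\,\Big|\,A_0\Big].
\]
It is a polynomial of degree at most $2k$, it satisfies $\Psi(UA_0V^T)=U\Psi(A_0)U^T$, and $\E\Tr\Psi=j\|\phi\|_2^2\leq C$. By the first fundamental theorem for orthogonal groups \cite{We}, $\Psi$ is a linear combination of contractions of at most $2k$ copies of $A_0$. Each contraction is a power of $A_0A_0^T$ multiplied by traces of such powers. So $\Psi=q(A_0A_0^T/N)$, where $q$ has degree at most $k$ and coefficients depending on $A_0$. Here $q(y_i)=u_i^T\Psi u_i\geq0$. Gaussian integration by parts gives
\[
j\|\phi\|_2^2=\E\sum_{\alpha\geq1}\langle\nabla_\alpha F,\nabla_\alpha\phi\rangle
\leq C\,\E\Big(\sum_{i\leq m}q(y_i)\Big)^{1/2}\leq CN^{-1/2}+C\,\Prob(\Omega_N^c)^{1/2}.
\]
In the last step we bounded the sum by $C\Tr\Psi/N$ on $\Omega_N$, using (\ref{lagr}), and by $\Tr\Psi$ elsewhere.

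Suppose that $j=0$ and $k\geq1$. The same theorem gives $\nabla_0\phi=p(A_0A_0^T/N)A_0$ with $2\deg p\leq k$. Thus $|\nabla_0\phi|^2=N\sum_iy_ip(y_i)^2$. Applying (\ref{lagr}) to $p^2$, we get $|p(y_i)|\leq C|\nabla_0\phi|/N$ on $\Omega_N$, for $i\leq m$. Now $\E[F|A_0]=\bar f(\sigma^N_1,\ldots,\sigma^N_m)$ with $\bar f$ smooth and compactly supported. The $\sigma^N_i$ are Lipschitz functions of $A_0$ with gradients $\sqrt Nu_iv_i^T$. Consequently
\[
k\|\phi\|_2^2=\E\sum_{i\leq m}\partial_i\bar f\cdot\sigma_i^Np(y_i)\leq\frac CN+C\sqrt N\,\Prob(\Omega_N^c)^{1/2},
\]
where off $\Omega_N$ we used $|\sigma_i^Np(y_i)|\leq\sqrt N|\nabla_0\phi|$. This proves (\ref{low}).

Next we compare components of large total degree $n$. Up to normalisation, the $n$-th Wiener chaos is the space of symmetric tensors in $(\R^{d+1}\otimes\R^{N\times(N+a)})^{\otimes n}$, and a rotation $O$ of the frame acts on each factor \cite{Ja}. Let $\pi_0$ be the projection of $\R^{d+1}$ on the zeroth coordinate. For $J\subset\{1,\ldots,n\}$, let $\pi_J$ act as $1-\pi_0$ on the factors in $J$ and as $\pi_0$ on the others. Then $F_{n-j,j}$ is the orthogonal sum of its images under the $\binom nj$ projections $\pi_J$ with $|J|=j$. Each factor outside $J\cup J'$ contributes $\pi_0O\pi_0$ to $\pi_JO^{\otimes n}\pi_{J'}$. If $j,j'\leq\ell$ and $n\geq2\ell$, this operator therefore has norm at most $\theta^{n-2\ell}$ for $|J|=j$, $|J'|=j'$. By the Cauchy--Schwarz inequality,
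\begin{equation}\label{mid}
\big|\langle F_{n-j,j},F'_{n-j',j'}\circ O\rangle\big|\leq n^\ell\theta^{n-2\ell}\|F\|_2\|F'\|_2.
\end{equation}

Use (\ref{high}) to discard the components of $F$ and $F'$ with $j>\ell$. Use (\ref{low}) to discard those of total degree $1\leq n\leq n_0$, where $n_0\geq2\ell$. Different total degrees are orthogonal, so (\ref{mid}) gives
\[
\limsup_{N\to\infty}\sup_{|O_{00}|\leq\theta}|\Cov(F,F'\circ O)|\leq C\ell^{-1/2}+C(\ell+1)^2\sum_{n>n_0}n^\ell\theta^{n-2\ell}.
\]
Letting $n_0\to\infty$ and then $\ell\to\infty$ proves (I).

\subsubsection{Line sections}
By Euclidean invariance it is enough to consider a coordinate axis, that is to take $a=0$ and $d=1$. Write $A_0=U\,\mathrm{Diag}(s)V^T$ with $U,V$ Haar distributed and $U,V,s$ independent. With $W=\sqrt N\,U^TV$,
\[
\frac{\det(A_0+zI)}{\det A_0}=\sum_I\tau^N_Iz^{|I|}\det W_{I,I}.
\]
These minors are orthogonal, as one sees by changing the sign of a row of $W$. By the Cauchy--Binet formula, a minor of size $k$ has second moment $N^k/\binom Nk\leq e^kk!$. The proof of Lemma \ref{lm1} then shows that the terms with $I\not\subset[1,m]$ are negligible as $m\to\infty$, uniformly in $N$. A fixed corner of $W$ converges in law to a standard Gaussian matrix. So the ratio converges in law to $\zeta(z)$, locally uniformly on $\C$.

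The real zeros of $\zeta$ are simple, by transversality. Hurwitz's theorem and symmetry under conjugation show that the real eigenvalues of the Ginibre matrix $-A_0$ converge to them as a point process. Theorem \ref{thm1} is proved.

\subsection{Proposition \ref{prop1}}\label{ss3}
As in \cite{GW16}, we bound Betti numbers by numbers of critical points. The work lies in making the bound uniform in $N$ near the singular strata.
\subsubsection{Reduction to curvature}
Almost surely the restriction of $h\mapsto M(1,h/\sqrt N)$ to the affine span of each face of $P$ is transverse to every $\Sigma_\rho$. The compact semialgebraic set $Z_{N,I}\cap P$ is then Whitney stratified by the manifolds
\[
Y=\{h\in E:\ \cork M(1,h/\sqrt N)=\rho\}.
\]
Here $E$ is a relatively open face, of dimension $l$ say, $\rho\geq r$, and $c:=\rho(\rho+a)\leq l$. The number of pairs $(E,\rho)$ is bounded.

We use the following facts of stratified Morse theory \cite[Part I]{GM}. Almost every linear function is a Morse function on such a set. The change of topology at a critical point is the product of tangential and normal Morse data. The tangential data have homology of rank one, and the normal data are determined by a normal slice and the differential of the function.

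In our case a Schur complement identifies the normal slice with the product of a polyhedral cone and the set of $\rho\times(\rho+a)$ matrices of corank at least $r$. This model is semialgebraic, of complexity independent of $N$. So the Betti numbers of its normal Morse data are bounded, and $b_*(Z_{N,I}\cap P)$ is at most $C$ times the number of critical points. Averaging over the direction of the linear function, as in \cite{CL}, yields
\begin{equation}\label{morse}
b_*(Z_{N,I}\cap P)\leq C\sum_Y\int_Y\kappa\,d\!\vol,\qquad\kappa=\int|\det\mathrm{II}_{\mathbf n}|\,d\mathbf n.
\end{equation}
The last integral runs over the unit normals to $Y$ within $E$, and $\mathrm{II}_{\mathbf n}$ is the second fundamental form. If $\dim Y=0$, the determinant is $1$ and $\vol$ is the counting measure.

\subsubsection{The Rice formula}
Fix $E$, $\rho$ and $h\in E$. Let $\hat M(h)=(1+|h|^2/N)^{-1/2}M(1,h/\sqrt N)$, a standard Gaussian matrix. Write its derivative in the direction $\xi$ as $N^{-1/2}B(\xi)$. Then $B$ is independent of $\hat M(h)$. Its entries are independent identically distributed Gaussian linear forms, with variance between $(1+d)^{-2}|\xi|^2$ and $|\xi|^2$.

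Let $\gamma_\rho$ be the integral of the standard Gaussian density over $\Sigma_\rho$. Let $\Prob_h$ be the law under which $\hat M(h)$ is drawn from this surface measure, normalised, while $B$ keeps its law and stays independent.

A point of $\Sigma_\rho$ is specified by its left kernel, its right kernel and an invertible matrix $X$ of size $n=N-\rho$. The Jacobian of this parametrisation is $|\det X|^w$, where $w=2\rho+a$. Hence under $\Prob_h$ the nonzero singular values of $\hat M(h)$ are those of an $n\times(n+w)$ Gaussian matrix, and (\ref{wish}) applies to them. Put $\Pi_k=\prod_{j=1}^k\Gamma((n+j)/2)/\Gamma(j/2)$. The Grassmannian of $k$-planes in $\R^{n+k}$ has volume $\pi^{nk/2}/\Pi_k$, and $\E|\det X|^w=2^{nw/2}\Pi_w$ for Gaussian $X$. Since $N(N+a)-n^2=nw+c$, we recover the volume formula (compare \cite{EKS}, \cite{Bel})
\begin{equation}\label{gamma}
\gamma_\rho=\frac{(2\pi)^{-c/2}\,\Pi_{2\rho+a}}{\Pi_\rho\Pi_{\rho+a}}
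\sim\Big(\frac N{4\pi}\Big)^{c/2}\prod_{j=1}^\rho\frac{\Gamma(j/2)}{\Gamma((\rho+a+j)/2)}.
\end{equation}

In the rest of this section, $\tau_i$ and $G(\xi)$ denote the quantities of subsection \ref{tools} built from $\hat M(h)$ and $B(\xi)$ under $\Prob_h$. The first $\rho$ singular values vanish, and only the $\tau_i$ with $i>\rho$ are used. Let $H$ be the Schur complement (\ref{Hm}) with $m=\rho$, restricted to vectors $\xi$ parallel to $E$. Then
\begin{equation}\label{taylor}
H(\xi)=L\xi-\sum_{i>\rho}\tau_i\,p_i(\xi)q_i(\xi)^T+O(|\xi|^3),
\end{equation}
where $L\xi=G_\rho(\xi)$, $p_i=(G_{ji})_{j\leq\rho}$ and $q_i=(G_{ij})_{j\leq\rho}$. We view $L$ as a $c\times l$ matrix. The Gaussian variables $L,p_i,q_i$ are independent of each other and of $\tau$.

The matrix $M(1,(h+\xi)/\sqrt N)$ is proportional to $(1+\lambda(\xi))\hat M(h)+N^{-1/2}B(\xi)$, where $\lambda$ is a linear form of norm $O(N^{-1/2})$. So near $h$ the manifold $Y$ is the zero set of $(1+\lambda(\xi))H\big(\xi/(1+\lambda(\xi))\big)$. This function also has the expansion (\ref{taylor}).

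The component of the derivative of $\hat M$ normal to $\Sigma_\rho$ is $N^{-1/2}L$. Set $\mathcal J=\sqrt{\det LL^T}$. The coarea formula, applied to the two projections of the manifold $\{(h,A_0,\ldots,A_d):\hat M(h)\in\Sigma_\rho\}$, gives the Rice formula (see \cite{St})
\begin{equation}\label{rice}
\E\int_Y\Theta\,d\!\vol=N^{-c/2}\gamma_\rho\int_E\E_h[\mathcal J\Theta]\,dh
\end{equation}
for every measurable $\Theta(h,A_0,\ldots,A_d)\geq0$. By (\ref{gamma}) the prefactor is bounded.

\subsubsection{Uniform integrability}
We show that for some $p>1$, uniformly in $N,E,h$,
\begin{equation}\label{Lp}
\E_h(\mathcal J\kappa)^p\leq C.
\end{equation}
Parametrise the unit normals by $\mathbf n=L^T\nu/|L^T\nu|$, where $\nu$ is a unit vector of $\R^c=\R^{\rho\times(\rho+a)}$. The Jacobian is $\mathcal J|L^T\nu|^{-c}$. By (\ref{taylor}), $\mathrm{II}_{\mathbf n}=\pm|L^T\nu|^{-1}\sum_i\tau_iQ_i$, where $Q_i$ is the quadratic form $2p_i(\xi)^T\nu\,q_i(\xi)$ on $\ker L$. Hadamard's inequality gives $\mathcal J^2\leq|L^T\nu|^2\|L\|^{2c-2}$, so
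\begin{equation}\label{Jk}
\mathcal J\kappa\leq\int_{S^{c-1}}\|L\|^{2c-2}\,|L^T\nu|^{2-l}\,\Big|\det\sum_{i>\rho}\tau_iQ_i\Big|\,d\nu.
\end{equation}
The vector $L^T\nu$ is a uniformly nondegenerate Gaussian vector in $\R^l$. So the factor before the determinant has a bounded $p$-th moment when $p(l-2)<l$.

Given $L$, the forms $Q_i$ are independent and identically distributed, with bounded moments, and $Q_i$ has the law of $-Q_i$. Each is a sum of $\rho$ products of linear forms, and so has rank at most $2\rho$. The determinant in (\ref{Jk}) thus has degree at most $2\rho$ in each $\tau_i$. Its second moment given $(L,\tau)$ is a polynomial in the $\tau_i^2$ with bounded coefficients, of total degree $l-c$ and of degree at most $2\rho$ in each variable. For any fixed $m$ this polynomial is at most
\[
C\prod_{\rho<i\leq\rho+m}(1+\tau_i^2)^{2\rho}\Big(1+\sum_{i>\rho+m}\tau_i^2\Big)^l.
\]
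For $p\leq2$, the conditional $p$-th moment of the determinant is therefore at most
\[
C\Big(\sum_{k=0}^me_k(\tau^2)\Big)^{\rho p}\Big(1+\sum_{i>\rho+m}\tau_i^2\Big)^l.
\]
By (\ref{wish}) with $w\geq2\rho$, the first bracket has bounded moments of all orders below $\rho+1/2$. The second has bounded moments of any prescribed order if $m$ is large. Taking $p$ close to $1$, H\"older's inequality proves (\ref{Lp}). Formulae (\ref{morse}), (\ref{rice}) and (\ref{Lp}) give (\ref{apriori}). The bound for $Z$ follows from (S) and Fatou's lemma.

Call $h\in Y$ \emph{good} if $\kappa(h)\leq1/\delta$ and the part of $Y$ within distance $\delta$ of $h$ has volume at most $1$. We claim that $\Prob_h(h\mbox{ is not good})\to0$ as $\delta\to0$, uniformly in $N,E,h$. First, $\kappa$ is tight because $\mathcal J\kappa$ and $1/\mathcal J$ are. Next, $(\tau_i)_{i>\rho}$ is tight in $\ell^2$ by (\ref{wish}). By Lemma \ref{lm1}, the numerators and the denominator of $H$ have tight suprema on the complex unit ball, and the denominator is $1$ at the origin. Thus, outside an event of small probability, $H$ has bounded second derivatives on a ball of fixed radius, and the least singular value of $L$ is bounded below. By the implicit function theorem, the part of $Y$ in a ball of fixed radius about $h$ is contained in a $1$-Lipschitz graph over $\ker L$. This proves the claim.

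If $\mathrm{diam}\,P\leq R$, the good points are covered by a bounded number of $\delta$-balls centred at good points. So they contribute at most a deterministic constant $C(R,\delta)$ to $\int_Y\kappa\,d\!\vol$. By (\ref{rice}) and (\ref{Lp}), the mean contribution of the remaining points is at most
\[
C(1+R)^d\sup_h\Prob_h(h\mbox{ is not good})^{1-1/p},
\]
which tends to zero with $\delta$. This gives uniform integrability, and Proposition \ref{prop1} is proved.

\subsection{Theorem \ref{thm2}}\label{ss4}
The passage from local to global counts follows the scheme of Nazarov and Sodin \cite{NS16}. We use a cubical decomposition, which retains the homology of large components.
\subsubsection{Approximate additivity}
Let $T$ be one of the functionals $b_i$, $n_\Gamma$, so that $0\leq T\leq b_*$. Consider a complex made of $d$-dimensional polytopes $P$, in which each face belongs to a bounded number of them. For a compact semianalytic subset $X$ of the complex,
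\begin{equation}\label{add}
\Big|T(X)-\sum_PT(X\cap P)\Big|\leq C\sum_{\dim E<d}b_*(X\cap E),
\end{equation}
where $E$ now runs over closed faces.

Indeed, let $X'$ be the part of $X$ in the $(d-1)$-skeleton. The left hand side is at most $b_*(X')+\sum_Pb_*(X\cap\partial P)$. For $n_\Gamma$ this holds because components avoiding the skeleton are counted equally in both terms. For $b_i$ it follows from the exact sequences of pairs and from the excision isomorphism $H_i(X,X')=\bigoplus_PH_i(X\cap P,X\cap\partial P)$. Repeating the same argument on the skeleta of lower dimension bounds $b_*(X')+\sum_Pb_*(X\cap\partial P)$ by the right hand side of (\ref{add}).

Put $\beta(R)=R^{-d}\E\,T(Z\cap[0,R]^d)$ for $R\geq1$. Let $P$ be a $d$-dimensional parallelepiped, and cut $tP$ by a grid of mesh $R$. As $t\to\infty$, all but $O(t^{d-1})$ of the pieces are whole cubes. Stationarity, (\ref{add}) and Proposition \ref{prop1} give
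\[
\limsup_{t\to\infty}\Big|\frac{\E\,T(Z\cap tP)}{\vol(tP)}-\beta(R)\Big|\leq\frac CR.
\]
Since $R$ is arbitrary, $\beta(R)$ has a finite limit $\beta$, and for every such $P$
\begin{equation}\label{dens}
\lim_{t\to\infty}t^{-d}\,\E\,T(Z\cap tP)=\beta\vol(P).
\end{equation}

\subsubsection{The law of large numbers}
View $\RP^d$ as the boundary of $[-1,1]^{d+1}$ with opposite points identified. It consists of $d+1$ charts $[-1,1]^d$, in each of which $Z_N$ has the same law. Divide every chart into $\lfloor2\sqrt N/R\rfloor^d$ equal cubes $Q$. Their side is $R_N/\sqrt N$, where $R_N\to R$. By (\ref{add}) and (\ref{apriori}),
\begin{equation}\label{cut}
\limsup_{N\to\infty}N^{-d/2}\,\E\Big|T(Z_N)-\sum_QT(Z_N\cap Q)\Big|\leq\frac CR.
\end{equation}

Consider the chart $y\mapsto[1:y]$. Let $Q_N(y)$ be the cube containing $y$, let $y_N$ be its centre, and put $X_N(y)=T(Z_N\cap Q_N(y))$. The contribution of this chart to $N^{-d/2}\sum_QT(Z_N\cap Q)$ is
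\begin{equation}\label{chart}
R_N^{-d}\int_{[-1,1]^d}X_N(y)\,dy.
\end{equation}
Choose a frame $O(y)$ based at $[1:y]$ and depending smoothly on $y$. Let $Q_0=[-\frac12,\frac12]^d$. In the magnified coordinates of $O(y_N)$ the cube $Q_N(y)$ is $\psi_N(Q_0)$, for projective maps $\psi_N$ converging to the linear map $R\Lambda_y$. Here $\Lambda_y$ is the differential of the chart, written in the frame $O(y)$. In particular $(d+1)\int_{[-1,1]^d}|\det\Lambda_y|\,dy=V_d$.

By (S) and uniform integrability, $\E X_N(y)\to\E\,T(Z\cap R\Lambda_yQ_0)$. Property (S) also shows that each truncation $X_N(y)\wedge u$ is a local functional of $Z_{N,O(y_N)}$. By (I),
\[
\Cov(X_N(y)\wedge u,X_N(y')\wedge u)\to0\qquad\mbox{for }y\neq y'.
\]
By bounded convergence, the variance of $\int X_N(y)\wedge u\,dy$ tends to zero. The uniform integrability in Proposition \ref{prop1} is uniform in $y$, so the truncation can be removed. Thus (\ref{chart}) converges in $L^1$ to
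\[
\int_{[-1,1]^d}R^{-d}\,\E\,T(Z\cap R\Lambda_yQ_0)\,dy.
\]
By (\ref{dens}) and (\ref{apriori}), this tends to $V_d\beta/(d+1)$ as $R\to\infty$. Summing over the charts and using (\ref{cut}) proves (\ref{lln}).

\subsubsection{Positivity}
Let $\Gamma\subset\R^d$ be a closed connected submanifold of codimension $c=r(r+a)$ with trivial normal bundle. It is the zero set of a submersion from a tubular neighbourhood to $\R^c$. Approximate this submersion in $C^1$ by a polynomial map $\mathcal P$. Replacing $\Gamma$ by a diffeomorphic copy, we may assume that it is a component of $\{\mathcal P=0\}$ along which $\mathcal P$ is a submersion. After a translation, $\mathcal P(0)\neq0$. Identify $\R^c$ linearly with the $r\times(r+a)$ matrices, in such a way that $\mathcal P(0)$ has rank $r$.

We now apply Higman's linearisation \cite{Hi}. An entry of the form $p+uv$ is the Schur complement of the last entry in
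\[
\begin{pmatrix}p&u\\-v&1\end{pmatrix}.
\]
So by adding one row and one column we can replace a monomial of degree at least two by monomials of lower degree. After finitely many steps we obtain an affine $m\times(m+a)$ matrix function $\mathcal A(h)$. It differs from $\mathrm{Diag}(\mathcal P(h),I)$ by left and right multiplication by everywhere invertible polynomial matrices. Hence $\mathcal A$ has corank at most $r$, $\Gamma$ is a component of $\mathcal A^{-1}(\Sigma_r)$, and $\mathcal A$ is transverse to $\Sigma_r$ along $\Gamma$.

Condition on $\sigma$ and on all of $g$ except the coefficients of $G_m$. Since $\mathcal A(0)$ has full rank, multiplication by a constant invertible matrix makes $\mathcal A(0)=S_m$. For the choice $G_m(h)=(\mathcal A(h)-S_m)/\delta$, formula (\ref{split}) gives
\[
H_m(\delta h)=\mathcal A(h)+K_m(\delta h)\to\mathcal A(h)\qquad\mbox{as }\delta\to0,
\]
in $C^1$ on compact sets. For small $\delta$, the set $Z$ therefore has a component diffeomorphic to $\Gamma$ in the interior of $Q_0$. This persists on an open set of coefficients of $G_m$, and so has positive probability. Stationarity gives $\beta_\Gamma>0$.

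Clearly $\beta_i\geq b_i(\Gamma)\beta_\Gamma$. Let $k=d-c$. Take $\Gamma=S^i\times S^{k-i}\subset\R^{k+1}\subset\R^d$ if $0<i<k$, take $\Gamma=S^k$ if $k>0$ and $i\in\{0,k\}$, and take a point if $k=0$. This shows that $\beta_i>0$ for $0\leq i\leq k$.

Finally, compact components of $Z$ are triangulable, so they fall into countably many homeomorphism types. Plainly $\sum_\Gamma\beta_\Gamma\leq\beta_0$. By stationarity, $R^d\beta_\Gamma$ is at least the mean number of components of type $\Gamma$ inside $(0,R)^d$. Summing over $\Gamma$ and applying (\ref{apriori}) to the facets of the cube, we get
\[
R^d\sum_\Gamma\beta_\Gamma\geq\E\,b_0(Z\cap[0,R]^d)-CR^{d-1}.
\]
Letting $R\to\infty$ gives $\sum_\Gamma\beta_\Gamma=\beta_0$. Theorem \ref{thm2} is proved.

\subsection{Proposition \ref{prop2}}\label{ss5}
By rotation invariance, the mean of a curvature integral over $Z_N$ in the round metric is $V_dN^{d/2}$ times its density (\ref{rice}) at $h=0$, with $l=d$. At this point $L$ is a standard Gaussian matrix, and the chart agrees to second order with magnified normal coordinates.

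For (i), $L$ is square and $\E|\det L|=2^{d/2}\Gamma((d+1)/2)/\sqrt\pi$. So the mean number of points is $V_d\gamma_r\E|\det L|=(2\pi)^{d/2}\gamma_r$. The result follows from (\ref{gamma}) and (\ref{lln}).

In (ii) and (iii) the hypersurface is almost surely smooth, because $\Sigma_2$ has codimension four. We have $w=2$, $\mathcal J=|L|$ and $\gamma_1=\mathcal E_N/\sqrt{2\pi}\sim\sqrt N/2$.

Let $d=2$. The mean length of $Z_N$ is $O(\sqrt N)$. By (\ref{taylor}), its mean total absolute geodesic curvature is
\[
2\pi\sqrt N\,\gamma_1\cdot2\,\E_0\Big|\sum_{i>1}\tau_i\eta_i\eta_i'\Big|,
\]
with $\eta_i,\eta_i'$ independent standard Gaussian variables. The sum $\sum_i\tau_i^2\eta_i^2$ has the law of $\chi_{N-1}^2/(N\chi_3^2)$, with independent numerator and denominator. So the expectation tends to $\E|\eta_1|\,\E\chi_3^{-1}=2/\pi$, and the mean total curvature is asymptotic to $4N$. An oval lifts to a closed curve on the unit sphere. By Fenchel's theorem, its length plus its total absolute geodesic curvature is at least $2\pi$. At most one component is not an oval. Hence $V_2\beta_0\leq2/\pi$, and (ii) follows from Theorem \ref{thm2}.

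Let $d=3$. The mean area of $Z_N$ is $\pi^2\gamma_1\E|L|=2\pi\mathcal E_N$. The Gauss curvature is $1+N|L|^{-2}\det\sum_i\tau_iQ_i$, where $Q_i=p_iq_i^T+q_ip_i^T$ for independent standard Gaussian vectors $p_i,q_i\in\R^2$. It is integrable by (\ref{Lp}). The $Q_i$ are independent and centred, and
\[
\E\det Q_i=-2,\qquad N\,\E_0\sum_{i>1}\tau_i^2=N-1,\qquad\E|L|^{-1}=\tfrac12\E|L|.
\]
The Gauss--Bonnet theorem gives the mean Euler characteristic $\mathcal E_N(1-(N-1))$. Over $\mathbb Z_2$, the Euler characteristic of a closed surface is $2b_0-b_1$. Now (\ref{eks}) and (\ref{lln}) give (iii). Proposition \ref{prop2} is proved.

\end{document}
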